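\documentclass{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title[Limits of minimax estimation under rare losses]{Limits of minimax state estimation for noncausal time-invariant descriptor systems under rare measurement losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the minimax observer of a time-invariant descriptor system whose measurements may be lost, any two losses being at least $d\ge3$ steps apart. For a causal system of dimension $n$, if the \emph{index of causality} reaches $n$ under every loss pattern, then it does so within $O(n^2+d)$ steps. We show that with one missing equation, one missing initial condition and two outputs this time can be a tower of exponentials of height proportional to $n/d$. All three features are necessary, and for fixed $d$ the height is optimal up to a constant factor. For the same class it is undecidable, and in fact $\Pi^1_1$-complete, whether under every loss pattern the \emph{minimax error} of a given coordinate is finite at all late moments when a measurement arrives. For causal systems with rational data this question is decidable. The lower bounds come from one explicit example.
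\end{abstract}

\maketitle

\section{Introduction}

A plant driven by an input for which no bound is known is naturally written as a descriptor system with fewer equations than unknowns \cite{zh2}. Such a system is noncausal: its initial value problem has many solutions. If the sensor reports over a network, then some measurements are lost, and the part of the state that can be estimated changes from step to step.

Recursive filters for descriptor systems were derived in \cite{nikh} and \cite{ishi}. In \cite{zh1} Zhuk constructed the minimax observer without any rank assumption. His recursion produces matrices $Q_N$ such that the error in a direction $\ell$ is finite at the moment $N$ exactly when $Q_N^+Q_N\ell=\ell$, and he called $\operatorname{rank}Q_N$ the index of causality. In his example the plant is constant, one entry of the sensor is switched on and off, and the index changes with it. This criterion concerns one moment and one known sequence of matrices. A designer needs more: a test that covers all admissible loss patterns in advance, and a bound on the time after which the error is finite.

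For ordinary time-invariant systems such tests exist. In \cite{jkh} observability and constructibility under losses constrained by an automaton are shown to be decidable, and in \cite{arora} the worst estimation time is computed by a search over loss patterns. In \cite{be} observability along all paths of a switched system is shown to be decidable. Undecidability is known for models with much more freedom of choice, such as affine programs with equality guards \cite{mos} and linear systems whose vector input ranges over a finite union of affine subspaces \cite{fij}. There each alternative comes with its own matrices.

In this paper the only choice is whether a measurement arrives, the losses may be as rare as we please, and the only free variable is a scalar. We show that this suffices to make the kernel of $Q_N$ carry out an arbitrary computation. Consequently the criterion of \cite{zh1} cannot be improved to an algorithmic test over all loss patterns. For the whole state a test does exist, but the waiting time can be a tower of exponentials. Both effects disappear for causal systems.

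The new step is the simulation in Section~\ref{s:ex}. The computations fed into it use known devices: nested counters in the manner of Stockmeyer \cite{stock}, and recurrence of nondeterministic machines as in Harel \cite{harel}. Our general upper bound adapts the induction on rank of \cite{be}.

\section{Minimax estimation problem with losses}

Let $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$ satisfy
\begin{equation}\label{eq:sys}
Fx_{k+1}-Cx_k=f_k,\qquad F_0x_0=q,\qquad y_k=\gamma_kHx_k+g_k,\qquad k=0,1,\dots
\end{equation}
Here $F,C,F_0$ are constant $m\times n$ matrices and $H$ is a constant $p\times n$ matrix. The moment $k$ is \emph{received} if $\gamma_k=1$ and \emph{lost} if $\gamma_k=0$; the observer knows which. Fix an integer $d\ge3$. A \emph{schedule} is a sequence $\gamma_k\in\{0,1\}$ in which any two lost moments differ by at least $d$.

As in \cite{zh1}, the uncertainty up to the moment $N$ obeys
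\[
(Sq,q)+\sum_{k<N}(S_kf_k,f_k)+\sum_{k\le N}(R_kg_k,g_k)\le1
\]
with positive definite weights. The a-posteriori set consists of the sequences $x_0,\dots,x_N$ compatible with this bound and with the measurements. The minimax error $\hat\sigma(\ell,N)$ is half the length of the range of $(\ell,x_N)$ over this set. The index of causality $I_N$ is the dimension of $\{\ell:\hat\sigma(\ell,N)<\infty\}$.

Call $x_0,\dots,x_N$ a \emph{null trajectory} if
\begin{equation}\label{eq:null}
F_0x_0=0,\qquad Fx_{k+1}=Cx_k\ \ (k<N),\qquad \gamma_kHx_k=0\ \ (k\le N),
\end{equation}
and let $V_N$ be the space of their end points $x_N$. The a-posteriori set is the sum of a nonempty bounded set and the space of null trajectories. Hence
\begin{equation}\label{eq:V}
\hat\sigma(\ell,N)<\infty\iff\ell\perp V_N,\qquad I_N=n-\dim V_N .
\end{equation}
In the notation of \cite{zh1}, $V_N=\ker Q_N$. It depends on the schedule, but not on the weights or the measured values.

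\begin{defn}
The \emph{waiting time} of \eqref{eq:sys} is
\[
T=\sup_\gamma\ \inf\{N:I_N=n\}\in\{0,1,\dots,\infty\}.
\]
A moment $N$ is \emph{bad} for a direction $\ell$ and a schedule $\gamma$ if $\gamma_N=1$ and $\hat\sigma(\ell,N)=\infty$. The direction $\ell$ is \emph{eventually estimable} if every schedule has only finitely many bad moments.
\end{defn}

\begin{defn}
The system is \emph{causal} if the equations $Fx_0=0$ and $Fx_{k+1}=Cx_k$, $k\ge0$, have only the zero solution. It is \emph{almost causal} if $m=n-1$, $F=[0\ \ E]$, and $F_0$ is obtained from $F$ by replacing one row with zeros.\footnote{$E$ denotes an identity matrix. Every system with $F=E$, or with a regular pencil $\lambda F-C$, is causal. An almost causal system is not causal.}
\end{defn}

Thus an almost causal system is an ordinary system with one unbounded scalar input and one unbounded initial coordinate. Put $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. Our main result is the following.

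\begin{thm}[lower bounds]\label{t:low}
There is an absolute constant $c>0$ such that for every $d\ge3$ the following hold within the class of almost causal systems with $p=2$ and rational matrices.
\begin{enumerate}
\item[(a)] For every $n\ge d/c$ there is a system of dimension $n$ with
\[
\tow(\lfloor cn/d\rfloor)\le T<\infty .
\]
Its entries belong to a finite set independent of $n$ and $d$.
\item[(b)] There are a coordinate vector $\ell$ and a system, fixed except that one entry of $H$ is a parameter $\mu\in\mathbb N$, such that the set of $\mu$ for which $\ell$ is eventually estimable is $\Pi^1_1$-complete.
\item[(c)] There are another such system and coordinate vector for which, for each $\mu$, the bad moments of all schedules have a common finite bound, but no computable function of $\mu$ is such a bound.
\end{enumerate}
\end{thm}

A $\Pi^1_1$-complete set lies outside the arithmetical hierarchy, so (b) has the following consequence.

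\begin{cor}[no a-priori test]
No algorithm decides eventual estimability for almost causal systems with two outputs. Neither the positive nor the negative instances are recursively enumerable.
\end{cor}

The next theorem shows that the class in Theorem~\ref{t:low}(a) is as small as possible, and that a tower of linear height is the worst case.

\begin{thm}[upper bounds]\label{t:up}
Suppose that $T<\infty$. Then $T\le d\cdot\tow(n+1)$. If in addition the system is causal, or $p=1$, or $F_0=F$, then
\[
T\le\tfrac12n(n+1)+2n+d .
\]
\end{thm}

\begin{cor}[decidable cases]\label{c:dec}
For rational data it is decidable whether $T<\infty$. For causal systems with rational data it is also decidable whether a given direction is eventually estimable.
\end{cor}

\begin{rem}
The constant $c$ is very small, and the examples rely on exact relations between their coefficients. They limit what can be guaranteed for all systems and say nothing about a typical one. We do not treat $d=2$, and we claim no lower bound for $F_0=0$.
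\end{rem}

\section{Example}\label{s:ex}

We build an almost causal system from a \emph{program}. A program is a list of instructions $1,\dots,J$, executed in order in rounds $\tau=0,1,\dots$ Instruction $i$ produces an integer $v_i(\tau)$, and $v_i(\tau)=0$ for $\tau<0$. There are two kinds of instruction:
\begin{itemize}
\item a \emph{switch} $(e_i,w_i)$ sets $v_i(\tau)=w_i$, but if $e_i=0$ it may set $v_i(\tau)=0$ instead;
\item a \emph{test} $e_i$ can be executed only if $e_i=0$, and sets $v_i(\tau)=0$.
\end{itemize}
Here $e_i,w_i$ are fixed affine forms with integer coefficients in earlier values $v_j(\tau-\delta)$, where $0\le\delta\le D$, and $j<i$ if $\delta=0$. A term $\lambda v_j(\tau-\delta)$ of instruction $i$ is called a \emph{read}. It has \emph{type} $0$ if it occurs in $e_i$ and type $1$ if it occurs in $w_i$. We require that
\begin{enumerate}
\item[(P1)] $j\ne i$ in every read;
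\item[(P2)] all reads of the same variable $v_j$ have the same type;
\item[(P3)] instruction $J$ is the test $e_J=0\cdot v_{J-1}(\tau)$, and this term counts as a read.
\end{enumerate}
The variable $v_{J-1}$ is called the \emph{flag}.

Put
\[
s_i=4^i,\qquad \Pi=4^{J+1},\qquad B=2d+2,\qquad P=\Pi B .
\]
Block number $b$ consists of the moments $bB,\dots,bB+B-1$, and its \emph{base} is $t_b=bB+d+1$. Instruction $i$ of round $\tau$ is assigned to block $\tau\Pi+s_i$.

The state is $x_k=(z_k,z_{k-1},\dots,z_{k-\nu},\xi_k)$, where $\nu\ge(D+1)P$ is arbitrary and $\xi_k\in\mathbb R^P$. So $n=\nu+1+P$. The $n-1$ equations shift the delay line and rotate the coordinates of $\xi_k$ cyclically. There is no equation for the new value $z_{k+1}$. We obtain $F_0$ from $F=[0\ \ E]$ by erasing the row of the first coordinate of $\xi$. Then the first two conditions in \eqref{eq:null} say that $z_k=0$ for $k<0$, and that $\xi_k$ is a constant $h$ times the coordinate vector with index $k\bmod P$.

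The two rows of $H$ are chosen so that on these trajectories $Hx_k=(\eta^1_k,\eta^2_k)$, where
\begin{equation}\label{eq:out}
\eta^1_k=z_k+a_kh,\qquad \eta^2_k=r_k-z_{k-1}-a_{k-1}h,\qquad r_k=c_kh+\sum_j\kappa_jz_{k-j}.
\end{equation}
The sequences $a_k,c_k$ will be $P$-periodic, so $H$ is constant.

Starting from $\kappa=0$, each read $\lambda v_j(\tau-\delta)$ of type $o$ in instruction $i$ adds $\lambda$ to the coefficient of $\kappa$ with index
\begin{equation}\label{eq:tap}
(s_i-s_j+\delta\Pi)B+o .
\end{equation}
These indices lie between $2B$ and $\nu$. A constant filter applies this coefficient to every variable $v_l$, not only to $v_j$. Accordingly, for each read and each $l\ne j$ we call the residue $s_l+s_i-s_j\bmod\Pi$ \emph{stray of type $o$}.

A sum of at most three numbers $s_i$ is less than $\Pi$ and determines its summands. So $s_l+s_i-s_j\equiv s_{i'}$ forces $j\in\{l,i\}$, and by (P1) no stray residue belongs to an instruction. If two stray residues coincide, then $s_l+s_i+s_{j'}=s_{l'}+s_{i'}+s_j$, which forces $j=j'$. By (P2) they have the same type.

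We may therefore define $a$ and $c$ on a block with base $t=t_b$ by the following table.
\begin{center}
\begin{tabular}{l|c|c|c}
$b\bmod\Pi$ & anchor $\alpha$ & $c_t$ & $c_{t+1}$\\\hline
$s_i$, a switch & $t-d$ & constant term of $e_i$ & constant term of $w_i$\\
$s_i$, a test & $t-2$ & constant term of $e_i$ & $0$\\
stray of type $0$ & $t-d$ & $1/2$ & $0$\\
stray of type $1$ & $t+1-d$ & $0$ & $1/2$
\end{tabular}
\end{center}
In these blocks we also put $a_\alpha=c_\alpha=c_{\alpha+1}=1$; note that $\alpha+1<t$. All other values of $a$ and $c$ are zero. Finally, let $\ell$ be the coordinate vector with
\[
(\ell,x_k)=z_{k-\Delta},\qquad \Delta=(s_J-s_{J-1})B .
\]

To see how the system works, take $d=3$, $h=1$ and the block of a switch. Since $r_k=\eta^1_{k-1}+\eta^2_k$, a nonzero $r_k$ has to be hidden by a loss at $k-1$ or $k$. We shall find that
\[
(r_{t-3},r_{t-2},r_{t-1},r_t,r_{t+1})=(1,1,0,e_i,w_i).
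\]
The two ones force a loss at $t-3$, so $t-1$ is received. If $t$ is lost, the next measurement forces $z_t=w_i$. If $t$ is received, then $z_t=0$, and this is possible only when $e_i=0$. These are the two outcomes of the switch. In a stray block a loss is forced at the moment where the unwanted terms arrive, and they leave no trace in $z$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{t:low}]
We use two lemmas, which are proved afterwards.

\begin{lem}\label{l:sim}
The system of Section~\ref{s:ex} has the following properties.
\begin{enumerate}
\item[(i)] A null trajectory on $[0,N]$ with $h=0$ and $\gamma_N=1$ has $x_N=0$.
\item[(ii)] For a null trajectory on $[0,N]$ with $h=1$, the values $z_k$, $k<N$, are determined by the schedule and do not depend on $N$. On the blocks that end before $N$, $z$ vanishes except at the bases of instruction blocks, and its values at these bases form an initial part of an execution of the program.
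\item[(iii)] Every bad moment is the base of the block of instruction $J$ in a round in which this execution has a nonzero flag.
\item[(iv)] Every execution of $R\le\infty$ complete rounds arises from a schedule and a null trajectory with $h=1$ on $[0,RP)$. For this schedule each round with a nonzero flag contains a bad moment.
\end{enumerate}
\end{lem}

An \emph{affine machine} produces integer vectors $X(0),X(1),\dots$, with $X(\tau)=0$ for $\tau<0$. It has finitely many rules. A rule $\sigma$ consists of affine equations, called guards, and an affine map $A_\sigma$. Both have integer coefficients, and their arguments are $X(\tau-1)$, $X(\tau-D)$ and a parameter $\mu$. A step chooses a rule whose guards hold and sets $X(\tau)=A_\sigma$. One coordinate of $X$ is called the flag. A finite control can be kept in another coordinate.

\begin{lem}\label{l:mach}
For every affine machine there is a program whose executions of $R$ complete rounds produce exactly the runs of $R$ steps, with the same flags. Its length and its coefficients do not depend on $D$. The parameter $\mu$ occurs only as the constant term of $w_1$.
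\end{lem}

By \eqref{eq:out} and the table, $\mu$ is then a single entry of $H$.

(a) Let $K\ge2$ and $D=K+1$. We describe a machine that does not use the flag or $\mu$. It visits cells $0,\dots,K$ cyclically, reading its control from $X(\tau-1)$ and the current cell from $X(\tau-D)$. A cell holds a mark and two integers $u,\chi$. Initially all cells are unmarked and zero, and the control is \textsc{start}, which is coded by $0$. The rules are listed below; fields that are not mentioned are copied.
\begin{center}
\begin{tabular}{l|l|l|l}
control & guards & action & new control\\\hline
\textsc{start} & & mark the cell & \textsc{pass}\\
\textsc{pass} & unmarked & & \textsc{pass}\\
\textsc{pass} & marked, $\chi=i$ \ ($i=0,1$) & $\chi:=i+1$ & \textsc{push}\\
\textsc{pass} & marked & $\chi:=0$ & \textsc{clear}\\
\textsc{clear} & unmarked & $u:=0$, $\chi:=0$ & \textsc{clear}\\
\textsc{clear} & unmarked, $u=\chi+1$ & $u:=0$, $\chi:=\chi+1$ & \textsc{push}\\
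\textsc{push} & unmarked & $u:=2u+\beta$ \ ($\beta=0,1$) & \textsc{pass}
\end{tabular}
\end{center}
The first sweep only marks cell $0$. Write $u_j,\chi_j$ for the contents of cell $j$. A later sweep either leaves the machine stuck at cell $0$ or has a \emph{level} $j<K$. A sweep of level $j$ clears the cells below $j$, increases $\chi_j$ by one, leaves $u_j=0$ and appends a binary digit to $u_{j+1}$. It is possible exactly when $\chi_0\in\{0,1\}$ for $j=0$, and when $u_j=\chi_j+1$ for $j>0$.

Put $M_0=2$ and $M_j=2^{M_{j-1}}-1$, so that $M_j>\tow(j)$. Sweeps of all levels preserve the inequalities
\[
0\le u_{j+1}<2^{\chi_j},\qquad 0\le\chi_j\le M_j\qquad(j<K),
\]
and they increase $(\chi_{K-1},\dots,\chi_0)$ lexicographically. Hence the runs have a finite maximal length $R$.

Suppose that cells $0,\dots,j$ are clear. We claim that the machine can make $M_j$ sweeps of level $j$, with arbitrary appended digits, using no higher level. This is clear for $j=0$. For $j>0$, as long as $\chi_j<M_j$, use the claim for $j-1$ to write $\chi_j+1$ into $u_j$ with $M_{j-1}$ digits. Then make a sweep of level $j$, which clears the lower cells and $u_j$ again. This proves the claim, and so $R\ge\tow(K-1)$.

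Apply Lemma~\ref{l:mach} and form the system. By Lemma~\ref{l:sim}(iv), $T\ge RP$. By (i) and (ii), $V_N=0$ at every received moment $N\ge(R+1)P$, so $T<\infty$. The number $\Pi$ is an absolute constant, and every dimension $n\ge(K+3)P+1$ is available. Since $(K+3)P+1\le12Kd\Pi$, we may take $c=1/(24\Pi)$ and $K=\lfloor cn/d\rfloor+1\le2cn/d$.

(b) A counter machine has a finite control and counters with values in $\mathbb N$. It may increase a counter, check that it is zero, or decrease it if it is positive. Only the last operation is not already a rule of an affine machine. Using a spare counter $u'$ equal to zero, replace a decrease of $u$ by the following sequence:
\begin{enumerate}
\item set $u:=u-1$;
\item repeat $(u,u'):=(u-1,u'+1)$ any number of times, then require $u=0$;
\item repeat $(u,u'):=(u+1,u'-1)$ any number of times, then require $u'=0$.
\end{enumerate}
Over the integers this sequence can be completed if and only if $u\ge1$ at its start. In that case it can be completed in only one way, and its effect is to decrease $u$ by one. The flag is kept zero during these steps. An initial rule loads $\mu$ into the first counter.

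By Kleene's normal form \cite[Ch.~16]{rog}, there are a $\Sigma^1_1$-complete set $\mathcal A\subset\mathbb N$ and a decidable predicate $\mathcal R$ such that
\[
\mu\in\mathcal A\iff\exists\varphi:\mathbb N\to\mathbb N\ \ \forall j\quad\mathcal R(\mu,\varphi(0),\dots,\varphi(j)).
\]
Counter machines compute all partial recursive functions \cite{min}. So there is a fixed nondeterministic counter machine which, for $j=0,1,\dots$, guesses $\varphi(j)$ by a loop of increments and evaluates $\mathcal R$. It stops if $\mathcal R$ fails, and otherwise raises the flag for one step. It has a run with infinitely many flags exactly when $\mu\in\mathcal A$.

By Lemmas~\ref{l:sim} and \ref{l:mach}, this happens exactly when some schedule has infinitely many bad moments. Here we use (ii) to see that the executions attached to different bad moments of one schedule extend one another. Thus $\ell$ is eventually estimable if and only if $\mu\notin\mathcal A$.

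(c) Take a deterministic counter machine with an undecidable halting set. Let it raise the flag on entering the halting state, from which there is no rule. If it does not halt on $\mu$, there is no bad moment. If it halts, exactly one run of the affine machine reaches the flag. By (iii) and (iv), exactly one moment is then bad for some schedule, and this moment is at least the running time. A computable bound on it would decide halting.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sim}]
(i) Let $h=0$, and suppose that $k\le N$ is the first moment with $z_k\ne0$. Then $\eta^1_k\ne0$, so $k$ is lost and $k<N$. But $\eta^2_{k+1}=-z_k\ne0$, so $k+1$ is lost too, which is impossible.

(ii) Let $h=1$. We have $r_k=\eta^1_{k-1}+\eta^2_k$. Both outputs vanish at received moments, and a lost moment is followed by a received one. Therefore
\begin{align}
&r_k\ne0\ \Longrightarrow\ k-1\text{ or }k\text{ is lost}&&(1\le k\le N),\label{eq:cover}\\
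&z_k=(1-\gamma_k)r_{k+1}-a_k&&(0\le k<N).\label{eq:write}
\end{align}
Since $r_{k+1}$ involves only values of $z$ before $k$, \eqref{eq:write} determines $z$ recursively.

We proceed by induction on the block number $b$. Assume the assertion for all earlier blocks and put $t=t_b$. The indices \eqref{eq:tap} are at least $2B$. So on block $b$, and at the first moment of block $b+1$, the sum in \eqref{eq:out} involves only earlier blocks. It is an integer and vanishes except possibly at $t$ and $t+1$.

A read of $v_j$ by instruction $i$ carries a value of $v_l$ to a block with residue $s_l+s_i-s_j$. This residue is stray if $l\ne j$. If $l=j$, the read supplies exactly the intended term of $e_i$ or $w_i$. Hence
\[
(r_t,r_{t+1})=
\begin{cases}
(e_i,w_i)&\text{for a switch},\\
(e_i,0)&\text{for a test},\\
(\theta,0)\text{ or }(0,\theta)&\text{for a stray block of type $0$ or $1$ respectively},
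\end{cases}
\]
where $\theta\in\frac12+\mathbb Z$. In these blocks $r_\alpha=r_{\alpha+1}=1$, and $r$ vanishes at all remaining moments under consideration. In any other block $r$ and $a$ vanish, and so does $z$ by \eqref{eq:write}.

If the anchor $\alpha$ were received, \eqref{eq:cover} would make both $\alpha-1$ and $\alpha+1$ lost, contrary to $d\ge3$. So $\alpha$ is lost, and the moments $\alpha-1$ and $\alpha+1,\dots,\alpha+d-1$ are received. By \eqref{eq:write}, $z_{\alpha-1}=0$ and $z_\alpha=1-1=0$. The only other values in the block that \eqref{eq:write} allows to be nonzero are $z_{t-1}$ and $z_t$. There are three cases.

For a switch, $t-1=\alpha+d-1$ is received, so $z_{t-1}=0$. If $t$ is lost, then $z_t=w_i$. If $t$ is received, then $z_t=0$, and $e_i=0$ by \eqref{eq:cover}.

For a test, $t-1=\alpha+1$ and $t=\alpha+2$ are received. So $z_{t-1}=z_t=0$, and $e_i=0$ by \eqref{eq:cover}.

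For a stray block of type $o$, the moment $t+o-1=\alpha+d-1$ is received, so $z$ vanishes on the block. Since $\theta\ne0$, the moment $t+o$ is lost. This completes the induction. Note that the last conclusion needs only $N\ge t+o$.

(iii) Let $N$ be bad. By \eqref{eq:V} some null trajectory has $z_{N-\Delta}\ne0$, and by (i) we may scale it so that $h=1$. By (ii), $N-\Delta$ is the base of the block of some instruction $l$. So $N$ is the base of a block with residue $s_l+s_J-s_{J-1}$. If $l\ne J-1$, this block is stray of type $0$ by (P3), and we have just seen that $N$ is then lost. Hence $l=J-1$.

(iv) Put $h=1$, place the values of the execution at the bases of their blocks, and let $z=0$ elsewhere. Then $r$ has the form computed above. Declare the following moments lost: all anchors; the moment $t+o$ in each stray block of type $o$; and, in each switch, $t$ if it takes the outcome $w_i$ and $t+1$ if it takes the other outcome.

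Two losses in one block differ by $d$ or $d+1$. The last loss of a block is at most $t+1$, and the first loss of the next block is at least $t+B-d=t+d+2$. So this is a schedule.

The output $\eta^1$ equals $1$ at the anchors, equals $w_i$ at the lost bases of switches, and is zero elsewhere. In particular it vanishes at received moments. Among received moments, $r$ equals $1$ just after an anchor, equals $w_i$ just after a lost base of a switch, and is zero elsewhere; here we use that $e_i=0$ whenever the base of instruction $i$ is received. Thus $\eta^2_k=r_k-\eta^1_{k-1}=0$ at received moments, and the trajectory is null. The base $N$ of the block of instruction $J$ is received, and $(\ell,x_N)$ is the flag of that round. Now apply \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mach}]
The switch $(1,w)$ is an assignment, and the switch $(0,w)$ is a free choice between $w$ and $0$. One round of the program does the following.
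\begin{enumerate}
\item Assign $v_1:=\mu$. Later instructions read $v_1$ in place of $\mu$.
\item Choose $\beta_\sigma\in\{1,0\}$ for every rule $\sigma$, and test $\sum_\sigma\beta_\sigma-1$.
\item For every rule $\sigma$ and coordinate $i$ choose $Y_{\sigma,i}\in\{A_{\sigma,i},0\}$. Assign $X_i(\tau):=\sum_\sigma Y_{\sigma,i}$.
\item For every $\sigma$, let $e=0$ run through the guards of $\sigma$ and the equations $X_i(\tau)-A_{\sigma,i}=0$. For each of them produce a new variable $\zeta$ by the switch $(e,1)$, and test $\zeta+\beta_\sigma-1$.
\end{enumerate}
In a complete round exactly one $\beta_\sigma$ equals $1$. For this rule every $\zeta$ is zero, so its guards hold and $X(\tau)=A_\sigma$. Conversely, if a rule $\sigma$ is applicable, choose $\beta_\sigma=1$, $Y_{\sigma,i}=A_{\sigma,i}$ and $\zeta=0$ for it, and $\beta=0$, $Y=0$, $\zeta=1$ for the other rules. All tests then pass.

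Condition (P1) holds. To obtain (P2), precede each instruction having a nonconstant form $e_i$ by an assignment of $e_i$ to a new variable, and use that variable as the new $e_i$. To obtain (P3), append an assignment that copies the flag of $X(\tau)$, followed by the required test.
\end{proof}

For the upper bounds we use the Wong sequence $W_0=\mathbb R^n$, $W_{i+1}=\{x:Cx\in FW_i\}$. It decreases and is constant from $i=n$ on. Its limit $W$ consists of the initial points of infinite solutions of $Fx_{k+1}=Cx_k$. A null trajectory on $[0,N]$ has $x_k\in W$ for $k\le N-n$.

The system is causal exactly when $W\cap\ker F=0$. In that case there is a unique linear map $A:W\to W$ with $FA=C$ on $W$, and every null trajectory satisfies
\begin{equation}\label{eq:A}
x_k=A^kx_0\qquad(k\le N-n).
\end{equation}
Put $M=n(n+1)/2$. Call a set of integers \emph{separated} if its elements differ by at least $d$.

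\begin{lem}\label{l:sep}
Let $x\in W$ and $Z=\{k\ge0:HA^kx\ne0\}$. If $Z\cap[0,M+d]$ is separated, then so is $Z$.
\end{lem}

\begin{proof}
Fix $1\le j<d$ and two rows $H_1,H_2$ of $H$, possibly equal. The product $(H_1A^kx)(H_2A^{k+j}x)$ is a fixed linear function of $A^kx\otimes A^kx$. The symmetric tensors form a space of dimension at most $M$, on which $A\otimes A$ acts linearly. The product vanishes for $k<M$, so by the Cayley--Hamilton theorem it vanishes for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
We may assume that $d\le T<\infty$. Fix a schedule $\gamma$ with $V_k\ne0$ for all $k<T$. Since $\ker F\cap\ker H\subset V_k$ for all $k\ge1$, finiteness of $T$ gives
\begin{equation}\label{eq:FH}
\ker F\cap\ker H=0 .
\end{equation}

\emph{The general bound.} The schedules are the concatenations of the two pieces $1$ and $01^{d-1}$. Let $U\ne0$ be the space $V_k$ at the end of the first piece of $\gamma$. Each later piece defines a linear relation between the state before it and the state at its end. By \eqref{eq:FH}, if $V_k\ne0$ at the end of a piece, then $V_k\ne0$ throughout that piece. No piece relates $0$ to a nonzero vector, since repeating it would give $T=\infty$. So the two pieces are partially defined linear maps.

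If $F_0=F$, then $U$ is the image of $\{0\}$ under a piece, a contradiction. Thus $T<d$ in that case.

For a word $w$ in the two pieces, write $Uw$ for the image of $U$ and put $\rk w=\dim\mathbb R^nw$. A factor of a word has at least the rank of the word. Call a word \emph{live} if it is a factor of some $w$ with $Uw\ne0$. Let $L_r$ be the supremum of the lengths of live words of rank at least $r$, and put $L_{n+1}=-1$.

Take a live word of rank at least $r$. Its factors of length $L_{r+1}+1$ have rank exactly $r$. Suppose that one such factor $v$ occurs twice. Then there is a factor $vb$ that ends in $v$, with $b$ nonempty and $\rk(vb)=\rk v$. So $b$ is defined and injective on all of $\mathbb R^nv$. Whenever $w$ ends in $v$ and $Uw\ne0$, the word $wb$ has the same two properties. Repeating $b$ gives $T=\infty$, a contradiction. Hence these factors are distinct, and
\[
L_r\le L_{r+1}+2^{L_{r+1}+1},\qquad\text{so that}\qquad L_r+3\le2^{L_{r+1}+3}.
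\]
Therefore $T\le d(L_1+2)\le d\cdot\tow(n+1)$.

\emph{Causal systems.} Put $K=M+2n+d$ and suppose that $T>K$. Let $K-n\le t\le K$, and take a null trajectory on $[0,t]$ with $x_t\ne0$.

If $x_{t-n}\ne0$, then by \eqref{eq:A} and $t-n\ge M+d\ge n$ the sequence $A^kx_0$ never vanishes. By Lemma~\ref{l:sep} its output has separated support. Losing exactly these moments gives $T=\infty$. So $x_{t-n}=0$, and there is $s\in(t-n,t]$ such that $x_{s-1}=0$ and $x_s,\dots,x_t$ are nonzero. As $x_s\in\ker F$, the moment $s$ is lost by \eqref{eq:FH}.

Apply this with $t=K$ to find a lost moment $s'\in(K-n,K]$. Apply it again with $t=s'-1$ to find a lost moment $s<s'$ and a trajectory that starts from rest at $s$ and is nonzero on $[s,s'-1]$. Follow $\gamma$ before $s$, and then repeat $\gamma_s,\dots,\gamma_{s'-1}$ periodically. This is a schedule, because both $s$ and $s'$ are lost in $\gamma$. Translates of the trajectory show that $V_k\ne0$ for all $k\ge s$, and the earlier spaces are unchanged. This contradicts $T<\infty$.

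\emph{Noncausal systems with $p=1$.} By \eqref{eq:FH}, $\ker F$ is spanned by a vector $\omega\in W$ with $H\omega\ne0$. So there is a unique linear map $A:W\to W\cap\ker H$ with $FA=C$ on $W$. For $N\ge n$ a null trajectory has $x_0\in W$, and induction on $k$ gives
\[
x_k=A^kx_0+\sum_{1\le j\le k,\ \gamma_j=0}\lambda_jA^{k-j}\omega
\]
with scalars $\lambda_j$. We have $A^nx_0=0$, since otherwise the schedule $\gamma_0,1,1,\dots$ gives $T=\infty$.

We also have $A^{d-1}\omega=0$. Otherwise let $s$ be the lost moment of $\gamma$ in $[1,d]$, or $s=d$ if there is none. Following $\gamma$ before $s$ and then losing $s,s+d,s+2d,\dots$ would give $T=\infty$.

Thus $V_N=0$ whenever $N\ge n$ and no moment of $[N-d+2,N]$ is lost. Either $N=n+d$ has this property, or some $s\in[n+2,n+d]$ is lost and $N=s-1$ has it. Hence $T\le n+d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dec}]
For the first assertion, compute the spaces $V_N$, $N\le d\cdot\tow(n+1)$, for the finitely many initial parts of schedules.

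Now let the system be causal. We claim that $\ell$ fails to be eventually estimable exactly when one of the following holds.
\begin{enumerate}
\item[(A)] For some schedule with $\gamma_n=1$, there is a null trajectory on $[0,n]$ with $x_0=0$ and $(\ell,x_n)\ne0$.
\item[(B)] For some $x\in W\cap\ker F_0$, the set $\{k:HA^kx\ne0\}$ is separated, and there are infinitely many $N$ with $HA^Nx=0$ and $(\ell,A^Nx)\ne0$.
\end{enumerate}
In case (A), repeat the pattern with $d$ received moments between the copies. In case (B), lose the moments at which $HA^kx\ne0$. Both schedules have infinitely many bad moments.

Conversely, let $\gamma$ have infinitely many bad moments, and suppose that (A) fails. The spaces
\[
\{x\in W\cap\ker F_0:\ \gamma_kHA^kx=0\text{ for }k\le N-n\}
\]
decrease, so for large $N$ they equal a fixed space $U$. For such $N$, \eqref{eq:A} shows that every null trajectory is the sum of $A^kx_0$, with $x_0\in U$, and a null trajectory that vanishes up to the moment $N-n$. If $N$ is received, the end point of the second summand is orthogonal to $\ell$, because (A) fails. So at every large bad moment $(\ell,A^Nx)\ne0$ for some $x$ in a fixed basis of $U$. One of these vectors satisfies (B).

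Condition (A) is a finite check. By Lemma~\ref{l:sep}, the first requirement in (B) defines a computable finite union of rational subspaces. For the second, compute a common multiple $\pi$ of the orders of the roots of unity among the quotients of nonzero eigenvalues of $A$.

The Skolem--Mahler--Lech theorem \cite[Ch.~2]{eve} says that a nonzero complex linear recurrence sequence has finitely many zeros if its characteristic roots are nonzero and no quotient of two distinct roots is a root of unity. It applies to every linear function of $A^{\rho+\pi j}x$, as a sequence in $j$, when $n\le\rho<n+\pi$. Such a sequence is zero exactly when its first $n$ terms are. So the second requirement says that, for some such $\rho$, we have $HA^{\rho+\pi j}x=0$ for all $j<n$ and $(\ell,A^{\rho+\pi j}x)\ne0$ for some $j<n$. This is decided by linear algebra.
\end{proof}

\end{document}
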